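# How many skies can a survey afford? Local minimax limits and volume measures for Gaussian likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a survey of fixed volume $n$ into $S$ skies, each with its own nuisance parameters, enhances volume projection effects. We ask how far any debiasing method can follow. We consider Gaussian likelihoods with known covariance, an analytic model common to all skies, bounded nuisance parameters and one parameter of interest. Let $k$ be the lowest degree of a nuisance-free polynomial relation among the observables that depends on this parameter. For finite $k$, on a short parameter interval and under a non-degeneracy condition, we prove that the minimax mean squared error is of order $\min\{1,\,1/n+S^{k-1}/n^k\}$. We find its exact constant when $S\gg n$ and the error tends to zero. For $k\ge2$, every method therefore fails at $S\sim n^{k/(k-1)}$. We then construct a data-independent volume measure that factorises over skies. For $S\ge n^{1+\eta}$ below this threshold, its posterior mean has negligible bias and comes within a factor $1+\delta$ of the bound, on a parameter window depending on $\eta,\delta>0$. For locally identifiable models quadratic in $q$ nuisance parameters per sky, $k\le2^q$, and this value occurs.

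## 1 Introduction

Corrections for the bias of a marginal posterior usually start from a peak. One expands around it, identifies the terms that displace the mean, and cancels them. This presupposes that the data locate the nuisance parameters. If the same data are shared among more and more of them, they eventually stop doing so.

Galaxy clustering gives a concrete version of the problem. Reeves, Zhang and Zheng [1] propose non-flat volume measures, derived from a Laplace expansion, to remove volume projection effects. In one experiment they divide a survey of fixed volume into one, two and four skies with independent effective-field-theory (EFT) parameters. The bias under a flat measure grows with each division, while their measures keep it small on noiseless mocks. We continue this experiment, with noisy data, to its end. With total volume $n$ and $S$ skies, the Laplace expansion requires $S\ll n$. Is that the limit of the expansion, of volume measures, or of the data?

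Our main result is that the limit set by the data is algebraic, and that a volume measure reaches it locally. The exponent $k$ in the threshold $S\sim n^{k/(k-1)}$ is found by eliminating the nuisance parameters from the model. For one parameter of interest, under the local non-degeneracy condition of sec. 2.2, Theorem 1 gives the minimax error for all $n$ and $S$ up to constants. It also gives the exact constant that replaces the Fisher information when the skies are faint. Theorem 2 gives a measure that approaches this constant for $S\ge n^{1+\eta}$, although the signal-to-noise ratio of each sky tends to zero.

This is an incidental parameter problem [2]. Bias-reducing priors [3–6] and higher-order orthogonalisation [7] rely on growing information about each nuisance parameter. Vanishing information has been studied for the bilinear model of many weak instruments, where the threshold [8, 9] and a random-effects likelihood [10] are known.

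The closest work concerns latent-variable models at low signal-to-noise ratio, where the first informative moment controls the sample complexity [11, 12]. Balanov, Bendory and Edidin [13] give general bounds of this kind up to constants. Here the latent values are arbitrary fixed numbers. To our knowledge, the new results are the identification of the exponent for this problem, the exact minimax constant, and a product measure that approaches that constant whatever the true nuisance values.

We borrow three ideas. Moment matching is a standard route to lower bounds [14]. Hermite polynomials are a standard way to remove noise bias from polynomial equations [15, 16]. Our measure follows a least favourable curve in the sense of Stein, or an orthogonal parametrisation in the sense of Cox and Reid [17]; efficient scores in mixtures are known to be unbiased at each latent value [18]. The main technical task is to show that such a curve of *positive* measures exists on a fixed interval as the signal vanishes, while the matrix defining it degenerates.

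In sec. 2 we set up the problem, study a toy model and define $k$. The theorems are stated and proved in sec. 3. We turn to galaxy clustering in sec. 4 and conclude in sec. 5. Several parameters of interest are discussed in app. A.

**Notations and conventions.** We write $\langle\cdot\rangle$ for sample averages and $\mathbb E_{\mathcal M}$ for posterior expectation values under a measure $\mathcal M$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and its Hermite polynomials satisfy $\int H_\alpha H_\beta\,d\gamma=\alpha!\,\delta_{\alpha\beta}$. Constants never depend on $n$, $S$ or the true parameters. Intervals and boxes are compact with non-empty interior unless stated otherwise.

## 2 Inference, sky by sky

**Setup.** Let $m(\Omega,\psi)\in\mathbb R^d$ be real-analytic for $\Omega$ in an open interval and $\psi\in\mathbb R^q$. Each sky has volume $\lambda=n/S$, with $n\geq1$. After whitening the known covariance, the data are

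$$y_s=m(\Omega_\dagger,\psi_s)+\lambda^{-1/2}\xi_s,\qquad s=1,\dots,S,\tag{2.1}$$

with independent $\xi_s\sim\gamma$. The truth $\Omega_\dagger$ lies in an interval $U$, and the $\psi_s$ are arbitrary points of a box $\Psi$. There are thus $qS$ nuisance parameters. The minimax error is

$$\mathcal R=\inf_{\hat\Omega}\ \sup_{\Omega_\dagger,\psi_1,\dots,\psi_S}\big\langle(\hat\Omega-\Omega_\dagger)^2\big\rangle .$$

The infimum covers all estimators, including post-debiased means and means under mode-dependent measures.

Put $\varepsilon=\sqrt\lambda$ and $z_s=\varepsilon y_s$. For a signal $x\in\mathbb R^d$, the density of $z$ relative to $\gamma$ is

$$E_x(z)=e^{\varepsilon z\cdot x-\varepsilon^2|x|^2/2}=\sum_\alpha\frac{\varepsilon^{|\alpha|}}{\alpha!}\,x^\alpha H_\alpha(z).\tag{2.2}$$

Under a volume measure $\mathcal M=d\Omega\prod_s w(\psi_s|\Omega)\,d\psi_s$, the marginal posterior is proportional to $\prod_s p(z_s|\Omega)$, where

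$$p(z|\Omega)=\int_\Psi E_{m(\Omega,\psi)}(z)\,w(\psi|\Omega)\,d\psi.\tag{2.3}$$

### 2.1 Too many skies: a toy model

Take $m=(\psi,\ \Omega+\psi^2)$, with $n\to\infty$ and $\lambda\to0$. A bar denotes an average over skies.

**Volume projection effects.** Let $w=\rho(\psi)$ be a fixed probability density. Expanding the logarithm of eq. (2.3) to second order in $\varepsilon$ gives, uniformly on $U$,

$$\sum_s\log p(z_s|\Omega)=-\frac n2\Big(\Omega+\int\psi^2\rho\,d\psi-\bar y_2\Big)^2+\text{const}+O_P(n\varepsilon).$$

The posterior concentrates at the point of $U$ nearest to $\Omega_\dagger+\overline{\psi^2}-\int\psi^2\rho\,d\psi$. The bias does not fade.

This covers the flat measure. It also covers the Jeffreys measure, whose density is proportional to

$$\Big(\sum_s\frac1{1+4\psi_s^2}\Big)^{1/2}\prod_s(1+4\psi_s^2)^{1/2},$$

because the first factor varies only by a bounded ratio.

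**A non-flat remedy.** The signal obeys the relation $x_2-x_1^2-\Omega=0$, and a measure can be made to use it. Put equal masses at $\psi=\pm a(\Omega)$. For true signal $x$, up to terms independent of $\Omega$,

$$\langle\log p\rangle=-\frac\lambda2(\Omega+a^2-x_2)^2-\frac{\lambda^2}4(a^2-x_1^2)^2+O(\lambda^3).$$

The choice $a^2=(c-\Omega)/(1+\lambda/2)$, with $c>\max U$, gives

$$\langle\partial_\Omega\log p\rangle=\tfrac12\lambda^2\,(x_2-x_1^2-\Omega)+O(\lambda^3).$$

At leading order the average score is now the relation itself. The small factor $1+\lambda/2$ is essential: without it the score is biased at order $\lambda^2$. Sec. 3.1 carries out this tuning for a general model and to any fixed order.

### 2.2 Relations and their degree

**The degree.** Let $\mathcal I_j(\Omega)$ be the space of polynomials $f$ of degree at most $j$ such that $f(m(\Omega,\psi))=0$ for all $\psi$. We call them *relations*.

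This space is the kernel of the analytic matrix $\big(\int_\Psi m^\alpha m^\beta d\psi\big)_{|\alpha|,|\beta|\le j}$. Outside a discrete set of $\Omega$, it therefore has minimal dimension and a local analytic basis. We call $\Omega$ *regular* if the dimension is minimal for every $j$. All but countably many values are regular.

The *relation degree* $k\geq1$ is the least $j$ for which $\mathcal I_j(\Omega)$ is not the same for all regular $\Omega$. If there is no such $j$, we set $k=\infty$. For $j<k$ we simply write $\mathcal I_j$. By continuity, its elements vanish on $m(\Omega,\psi)$ for all $\Omega$ and $\psi$.

**The information.** Let $k<\infty$. For $f=\sum f_\alpha x^\alpha$ and $f'=\sum f'_\alpha x^\alpha$, define

$$H[f]=\sum_{|\alpha|=k}f_\alpha H_\alpha,\qquad (f,f')=\int H[f]\,H[f']\,d\gamma=\sum_{|\alpha|=k}\alpha!\,f_\alpha f'_\alpha .$$

Work where $\mathcal I_1,\dots,\mathcal I_k$ have minimal dimension. Let $\mathcal K(\Omega)$ be the orthogonal complement of $\mathcal I_{k-1}$ in $\mathcal I_k(\Omega)$ for the Euclidean product of coefficients. On $\mathcal K(\Omega)$ the form $(\cdot,\cdot)$ is an inner product, with norm $\|\cdot\|$.

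The *response* $r(\Omega,\psi)\in\mathcal K(\Omega)$ is defined by

$$(r,f)=\nabla f(m)\cdot\partial_\Omega m\qquad\text{for all }f\in\mathcal I_k(\Omega).\tag{2.4}$$

This is consistent, since both sides vanish on $\mathcal I_{k-1}$. We define

$$\mathcal J(\Omega)=\min\big\{\|Q\|^2:\ Q\in\operatorname{conv}\,r(\Omega,\Psi)\big\}.\tag{2.5}$$

The function $\mathcal J$ is continuous. By convexity, the minimiser $Q^*$ satisfies

$$(Q^*,r(\Omega,\psi))\ge\|Q^*\|^2=\mathcal J(\Omega)\qquad\text{for all }\psi\in\Psi.\tag{2.6}$$

In the toy model, $k=2$ and $\mathcal J=1/2$.

**Non-degeneracy.** Our upper bounds assume $\mathcal J(\Omega_0)>0$, meaning that some relation responds with one sign throughout $\Psi$. When $k<\infty$, this holds for all sufficiently small boxes around $\psi_0$, for almost every fiducial point $(\Omega_0,\psi_0)$.

To see this, suppose that the analytic function $r$ vanished on an open set. Differentiating $f_\Omega(m(\Omega,\psi))=0$ would give $\partial_\Omega f_\Omega\in\mathcal I_k(\Omega)$ for every local analytic family of relations $f_\Omega\in\mathcal I_k(\Omega)$. Then $\mathcal I_k$ would be constant on an interval, and by analyticity at all regular points, contradicting the definition of $k$. Hence $r\ne0$ almost everywhere, and the claim follows by continuity.

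## 3 Efficient parameter estimation with faint skies

Define the effective volume $n_k=S\lambda^k=n^k/S^{k-1}$.

**Theorem 1.** *In the model (2.1):*

*(i) For every $U$, $\Psi$ and finite integer $1\le j\le k$, there is $c>0$ such that, for all $n$ and $S$,*

$$\mathcal R\ge c\min\{1,\ 1/n+S^{j-1}/n^j\}.$$

*(ii) Suppose that $k<\infty$, $\Omega_0$ is regular and $\mathcal J(\Omega_0)>0$. For every sufficiently short interval $U\ni\Omega_0$,*

$$\mathcal R\asymp\min\{1,\ 1/n+S^{k-1}/n^k\}$$

*for all $n$ and $S$. If moreover $S/n\to\infty$ and $n_k\to\infty$, then*

$$\mathcal R=\frac{1+o(1)}{\min_U\mathcal J}\,\frac{S^{k-1}}{n^k}.$$

For $k=\infty$, part (i) rules out uniformly consistent estimation when $S\ge n^{1+\eta}$, for any $\eta>0$. An example is $m=(\psi,\Omega+e^\psi)$.

**Theorem 2.** *Under the assumptions of Theorem 1(ii), fix $\eta,\delta>0$. There are an interval $V$ around $\Omega_0$ and, for small $\lambda$, smooth positive probability densities $w_\lambda(\psi|\Omega)$ on $\Psi$, such that the data-independent measure*

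$$\mathcal M=\mathbf 1_V(\Omega)\,d\Omega\prod_{s=1}^S w_\lambda(\psi_s|\Omega)\,d\psi_s$$

*has the following properties. Let $S\ge n^{1+\eta}$ and $n_k\to\infty$. Uniformly over $\psi_1,\dots,\psi_S\in\Psi$ and over $\Omega_\dagger$ in compact subsets of the interior of $V$,*

$$\big\langle\mathbb E_{\mathcal M}[\Omega]-\Omega_\dagger\big\rangle=o(n_k^{-1/2}),\qquad \big\langle(\mathbb E_{\mathcal M}[\Omega]-\Omega_\dagger)^2\big\rangle\le\frac{1+\delta+o(1)}{n_k\,\mathcal J(\Omega_0)}.$$

*With probability tending to one, the posterior variance is at least $(1+\delta)^{-1}$ times this mean squared error.*

The true $\psi_s$ need not resemble draws from $w_\lambda$. A single construction gives both Theorem 2 and the lower bounds.

### 3.1 The measure

Call a smooth function of $z$ and of parameters in a compact set *tame* if it and each of its derivatives are bounded by $Ce^{C|z|}$, with $C$ depending on the derivative. The parameters include $\varepsilon$, in a neighbourhood of zero.

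**Lemma 3.** *Let $k\le L<\infty$, let $\Omega_1$ be regular, and let $\rho$ be a smooth positive probability density on $\Psi$. There are an interval $V$ around $\Omega_1$, a number $\varepsilon_0\in(0,1]$, and positive probability densities $w(\psi|\Omega)$, smooth in $(\varepsilon,\Omega,\psi)$ for $|\varepsilon|\le\varepsilon_0$ and $\Omega\in V$, with $w(\cdot|\Omega_1)=\rho$ and the following properties. Put*

$$Q_\Omega=\int r(\Omega,\psi)\,w(\psi|\Omega)\big|_{\varepsilon=0}\,d\psi .$$

*(a) The score is $\partial_\Omega\log p=\varepsilon^k g(z;\Omega)$, where $g$ is tame and $g|_{\varepsilon=0}=H[Q_\Omega]$.*

*(b) For data with true parameters $(\Omega',\psi)$, uniformly over $\Omega,\Omega'\in V$, $\psi\in\Psi$ and $0<\varepsilon\le\varepsilon_0$,*

$$\langle g(z;\Omega)\rangle=\varepsilon^k(\Omega'-\Omega)\Big[(Q_\Omega,r(\Omega,\psi))+O(|\Omega'-\Omega|+\varepsilon)\Big]+O(\varepsilon^{L+1}).$$

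The only property of $k$ used in the proof is that $\mathcal I_{k-1}$ does not depend on $\Omega$. The lemma therefore also holds with any finite $j\le k$ in place of $k$, including when $k=\infty$.

**Power counting.** Let $\mathcal S_j$ be the class of tame functions whose $i$-th Taylor coefficient in $\varepsilon$ is, for every $i$, a polynomial in $z$ of degree at most $i+j$. Then $E_x\in\mathcal S_0$ and $\mathcal S_j\mathcal S_{j'}\subset\mathcal S_{j+j'}$. If $h\in\mathcal S_0$ vanishes to order $j$ at $\varepsilon=0$, Taylor's formula with integral remainder gives $\varepsilon^{-j}h\in\mathcal S_j$.

**A finite family of weights.** Let

$$W_j(\Omega)=\{f\circ m(\Omega,\cdot):\deg f\le j\}\subset L^2(\rho).$$

For $j\le L$ these spaces have constant dimension near $\Omega_1$. Gram–Schmidt gives an orthonormal basis $\phi_i=f_i\circ m$ of $W_L$, with $\phi_0=1$. The polynomial $f_i$ has degree $\nu_i$ and depends smoothly on $\Omega$, and the $\phi_i$ with $\nu_i\le j$ span $W_j$.

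Consider

$$w=\rho\sum_i a_i\phi_i,\qquad P(z;\Omega,a)=\int E_m(z)\,w\,d\psi,$$

with $a$ near $a^0=(1,0,\dots,0)$. Then $w>0$ and $P\ge ce^{-C|z|}$. Since $P|_{\varepsilon=0}=a_0$, both $P$ and $1/P$ belong to $\mathcal S_0$.

The function $\phi_i$ is orthogonal to $m^\alpha$ for $|\alpha|<\nu_i$. Hence

$$\partial_{a_i}P=\varepsilon^{\nu_i}e_i,\qquad e_i=\sum_{|\alpha|\ge\nu_i}\frac{\varepsilon^{|\alpha|-\nu_i}}{\alpha!}H_\alpha\int m^\alpha\phi_i\,\rho\,d\psi\ \in\ \mathcal S_{\nu_i}.$$

In particular, $e_i$ is $\gamma$-orthogonal to all polynomials of degree below $\nu_i$. Taylor-expanding $h$ in $\varepsilon$ therefore gives

$$\int e_i\,h\,d\gamma=O\big(\varepsilon^{(\nu_i-j)_+}\big)\qquad\text{for }h\in\mathcal S_j.\tag{3.1}$$

We need two facts about $e_i^0=e_i|_{\varepsilon=0}$, which is a combination of Hermite polynomials of degree exactly $\nu_i$.

1. The $e_i^0$ are linearly independent. Different degrees are orthogonal. If $\sum_{\nu_i=j}b_ie_i^0=0$, then $\sum_{\nu_i=j}b_i\phi_i$ lies in $W_j$ and is orthogonal to $W_j$, so it vanishes.
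2. For $f$ homogeneous of degree $k$, the function $H[f]$ is orthogonal to all the $e_i^0$ exactly when $f\circ m\in W_{k-1}$. This says that $f$ is the degree-$k$ part of an element of $\mathcal I_k(\Omega)$. Within Hermite degree $k$, the orthogonal complement of the $e_i^0$ is thus $H[\mathcal K(\Omega)]$.

**Cancelling the low moments.** For a fixed polynomial $f$, let $\Lambda(f)=\partial_\Omega\int f(m)\,w\,d\psi$ at fixed $a$. This functional vanishes on $\mathcal I_{k-1}$. Set $c_i=\Lambda(f_i)$ for $\nu_i<k$, with $f_i$ frozen in the differentiation, and $c_i=0$ otherwise. Then

$$\tilde\Lambda(f)=\Lambda(f)-\sum_ic_i\int f(m)\,\phi_i\,\rho\,d\psi$$

vanishes on all polynomials of degree below $k$. By eq. (2.2),

$$\partial_\Omega P-\sum_ic_i\,\partial_{a_i}P=\varepsilon^ku,\qquad u\in\mathcal S_k,\qquad u^0:=u|_{\varepsilon=0}=\sum_{|\alpha|=k}\tilde\Lambda(x^\alpha)\frac{H_\alpha}{\alpha!}.$$

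For $f\in\mathcal I_k(\Omega)$ we have $f\circ m=0$, and so

$$\int u^0H[f]\,d\gamma=\tilde\Lambda(f)=\Lambda(f)=\int(r,f)\,w\,d\psi.\tag{3.2}$$

**The flow.** Choose $t_i$ so that $v=u-\sum_it_ie_i$ satisfies

$$\int\frac{e_i\,v}{P}\,d\gamma=0\qquad\text{for all }i.\tag{3.3}$$

This is a linear system $\Gamma t=b$ with smooth coefficients. By eq. (3.1),

$$\Gamma_{ii'}=\int\frac{e_ie_{i'}}P\,d\gamma=O\big(\varepsilon^{|\nu_i-\nu_{i'}|}\big),\qquad b_i=\int\frac{e_iu}P\,d\gamma=O\big(\varepsilon^{(\nu_i-k)_+}\big).$$

Let $T=\operatorname{diag}\big(\varepsilon^{(\nu_i-k)_+}\big)$. Both $T^{-1}\Gamma T$ and $T^{-1}b$ extend smoothly to $\varepsilon=0$. There the entries of $T^{-1}\Gamma T$ with $\nu_{i'}>\nu_i$ vanish, and its diagonal blocks are invertible by fact 1. Hence $T^{-1}t$ is smooth.

It follows that the right-hand side of

$$\frac{da_i}{d\Omega}=-c_i-\varepsilon^{k-\nu_i}\,t_i,\qquad a(\Omega_1)=a^0,\tag{3.4}$$

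is smooth in $(\Omega,a,\varepsilon)$, including at $\varepsilon=0$, despite the negative powers of $\varepsilon$. The solution exists, is smooth, and keeps $w$ positive on an interval $V$ independent of $\varepsilon$, for small $|\varepsilon|$. This defines $w(\psi|\Omega)$.

Along the solution, $\partial_\Omega p=\varepsilon^kv$, so $g=v/P$ is tame. Since $P$ is a combination of the $e_i$, eq. (3.3) gives $\int v\,d\gamma=0$. The mass $\int w\,d\psi=\int p\,d\gamma$ therefore stays equal to one.

At $\varepsilon=0$ we have $P=1$, and $g$ is the projection of $u^0$ orthogonally to the $e_i^0$. Fact 2 and eq. (3.2) identify this projection as $H[Q_\Omega]$. This proves (a).

**The average score.** Fix $\Omega$ and let $\beta(x)=\int g\,E_x\,d\gamma$. For bounded $x$, eq. (2.2) and Cauchy–Schwarz give $\beta=\beta_L+O(\varepsilon^{L+1})$, where

$$\beta_L(x)=\sum_{|\alpha|\le L}\frac{\varepsilon^{|\alpha|}}{\alpha!}\,x^\alpha\int gH_\alpha\,d\gamma .$$

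Eq. (3.3) implies $\int\beta(m(\Omega,\psi))\,\phi_i\,\rho\,d\psi=0$ for all $i$. The coefficients of $\beta_L\circ m\in W_L$ in the basis $\phi_i$ are thus $O(\varepsilon^{L+1})$. Subtracting the corresponding combination of the $f_i$, we obtain a relation $R\in\mathcal I_L(\Omega)$ with

$$\beta_L=R+O(\varepsilon^{L+1})\quad\text{coefficientwise}.$$

By (a), the terms of degree at least $k$ in $R-\varepsilon^kQ_\Omega$ are $O(\varepsilon^{k+1})$. On $\mathcal I_L(\Omega)$, the map that keeps only these terms has kernel exactly $\mathcal I_{k-1}$. By continuity, it is uniformly bounded below on the orthogonal complement of that kernel for $\Omega\in V$. Therefore

$$R=\varepsilon^kQ_\Omega+\varepsilon^{k+1}R_1+R_0,$$

with $R_1\in\mathcal I_L(\Omega)$ bounded and $R_0\in\mathcal I_{k-1}$.

Now evaluate at $x=m(\Omega',\psi)$. The term $R_0$ vanishes, and $R_1=O(|\Omega'-\Omega|)$. By eq. (2.4),

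$$Q_\Omega(x)=(\Omega'-\Omega)\,(Q_\Omega,r(\Omega,\psi))+O(|\Omega'-\Omega|^2).$$

This proves (b). ∎

### 3.2 The bound

We use the van Trees inequality [19], with a squared-cosine prior. Suppose that a smooth one-parameter family of densities, differentiable under the integral sign, has Fisher information at most $F$ on an interval of length $\Delta$. Then every estimator has worst-case mean squared error at least $(F+4\pi^2/\Delta^2)^{-1}$ there.

Take a regular $\Omega_1$ in the interior of $U$, and apply Lemma 3 with $j$ in place of $k$, $L=j$ and $V\subset U$. Draw the $\psi_s$ independently from $w(\cdot|\Omega)$. Replacing the supremum over the $\psi_s$ by this average cannot increase the risk. By (a), the Fisher information of all the data is

$$S\lambda^j\int g^2p\,d\gamma=S\lambda^j\big(\|Q_\Omega\|^2+O(\varepsilon)\big).\tag{3.5}$$

Hence $\mathcal R\ge c/(1+S\lambda^j)$ for $\lambda\le\varepsilon_0^2$. Fixing the $\psi_s$ instead gives $\mathcal R\ge c/(1+n)$ for all $\lambda$. Since $S^{j-1}/n^j\le C/n$ when $\lambda\ge\varepsilon_0^2$, Theorem 1(i) follows.

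For the constant, take $j=k$, write $\mathcal J_U=\min_U\mathcal J$, and fix $\delta>0$. Regular points are dense, and smooth positive densities are weakly dense among probability measures on $\Psi$. We can therefore choose $\Omega_1$, $\rho$ and then $V$ so that $\|Q_\Omega\|^2\le\mathcal J_U+\delta$ on $V$. As $\lambda\to0$ and $n_k\to\infty$, eq. (3.5) gives

$$\liminf n_k\mathcal R\ge(\mathcal J_U+\delta)^{-1}.$$

Letting $\delta\to0$ gives the lower bound in Theorem 1(ii).

### 3.3 The bound, attained

**Choice of relations.** Near $\Omega_0$ there is a constant $C_0$ such that

$$\big|f(m(\Omega',\psi))-(\Omega'-\Omega)(f,r(\Omega,\psi))\big|\le C_0|\Omega'-\Omega|^2$$

for all $f\in\mathcal K(\Omega)$ with $\|f\|\le1$. Take $U$ so short that $\mathcal J_U>0$ and $C_0|U|\le\frac14\sqrt{\mathcal J_U}$. Fix $\kappa$ with $\frac12\sqrt{\mathcal J_U}<\kappa<\sqrt{\mathcal J_U}$.

By eq. (2.6) and a partition of unity, there is a smooth family $f_\Omega\in\mathcal K(\Omega)$ on $U$ such that

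$$\|f_\Omega\|\le1,\qquad (f_\Omega,r(\Omega,\psi))\ge\kappa\quad\text{for all }\psi\in\Psi.$$

**The estimator.** Let ${:}f{:}$ be obtained from $f$ by replacing $x^\alpha$ with $\varepsilon^{-|\alpha|}H_\alpha(\varepsilon y)$. The addition formula for Hermite polynomials reads

$${:}f{:}\,(x+\xi/\varepsilon)=\sum_\alpha\frac{\varepsilon^{-|\alpha|}}{\alpha!}\,\partial^\alpha f(x)\,H_\alpha(\xi).\tag{3.6}$$

Put $\Phi(\Omega)=S^{-1}\sum_s{:}f_\Omega{:}\,(y_s)$. Let $\hat\Omega$ be its smallest zero in $U$. If it has none, take the right endpoint when $\Phi>0$ and the left endpoint when $\Phi<0$.

**Its error.** Write $\Phi=\langle\Phi\rangle+Z$. By eq. (3.6), $\langle\Phi(\Omega)\rangle$ is the sky average of $f_\Omega(m(\Omega_\dagger,\psi_s))$, so

$$\frac{\langle\Phi(\Omega)\rangle}{\Omega_\dagger-\Omega}\ge\kappa-C_0|\Omega_\dagger-\Omega|\ge\frac\kappa2 .$$

In each of the three cases defining $\hat\Omega$, we have $|\langle\Phi\rangle(\hat\Omega)|\le|Z(\hat\Omega)|$. With $\zeta=\|Z\|_{C^1(U)}$, this gives successively

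$$|\hat\Omega-\Omega_\dagger|\le2\zeta/\kappa,\qquad \kappa\,|\hat\Omega-\Omega_\dagger|\le|Z(\Omega_\dagger)|+C\zeta^2.\tag{3.7}$$

The process $Z$ is a finite combination, with smooth coefficients, of the centred sky averages of ${:}x^\alpha{:}$ for $|\alpha|\le k$. Their independent summands have $L^4$ norm $O(\varepsilon^{-1}+\varepsilon^{-k})$. Therefore

$$\langle\zeta^4\rangle\le C(1/n+1/n_k)^2.$$

The first inequality in eq. (3.7), together with $|\hat\Omega-\Omega_\dagger|\le|U|$, gives the rate for all $n$ and $S$.

If $\lambda\to0$, the terms with $|\alpha|=k$ dominate the variance in eq. (3.6), and $n_k\langle Z(\Omega_\dagger)^2\rangle\le1+o(1)$. If also $n_k\to\infty$, the second inequality in eq. (3.7) gives $\limsup n_k\mathcal R\le\kappa^{-2}$. Letting $\kappa\uparrow\sqrt{\mathcal J_U}$ completes the proof of Theorem 1. ∎

### 3.4 The mean

We now prove Theorem 2. Choose $L\geq k$ with $\eta(L+1-k)>1$. Since $n_k\le n$ and $\varepsilon^2\le n^{-\eta}$,

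$$\sqrt{n_k}\,\varepsilon^{L+1-k}\to0.\tag{3.8}$$

Apply Lemma 3 at $\Omega_1=\Omega_0$, with $\rho$ such that $Q_{\Omega_0}$ is close to $Q^*$. By eq. (2.6), after shrinking $V$ there is $\kappa_0>0$ such that, on $V\times\Psi$,

$$(Q_\Omega,r)\ge\kappa_0,\qquad \frac{\|Q_\Omega\|^2}{\kappa_0^2}<\frac{1+\delta}{\mathcal J(\Omega_0)},\qquad \frac{\|Q_\Omega\|^2}{\kappa_0}<1+\delta.\tag{3.9}$$

**The marginal posterior.** Set $h=\sqrt{n_k}\,(\Omega-\Omega_\dagger)$, and let $\ell(h)$ be the marginal log-posterior, normalised by $\ell(0)=0$. Lemma 3 and eq. (3.8) give, uniformly on $V$,

$$\ell'(h)=S^{-1/2}\sum_s g(z_s;\Omega)=X(\Omega)-h\,\kappa(\Omega)+o(1).\tag{3.10}$$

Here $X=S^{-1/2}\sum_s\big(g(z_s;\cdot)-\langle g(z_s;\cdot)\rangle\big)$, and

$$\kappa(\Omega)=\bar\kappa+O(|\Omega-\Omega_\dagger|+\varepsilon),\qquad \bar\kappa=\frac1S\sum_s\big(Q_{\Omega_\dagger},r(\Omega_\dagger,\psi_s)\big)\in[\kappa_0,C].$$

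Shrink $V$ once more so that $\kappa(\Omega)\ge\kappa_0/2$ for small $\varepsilon$.

By tameness, $X$, $X'$ and $X''$ are normalised sums of independent centred variables with bounded fourth moments. The one-dimensional Sobolev inequality then shows that $\Xi=\|X\|_{C^1(V)}$ has a bounded fourth moment.

On the event $\Xi\le A$, for fixed $A$, eq. (3.10) gives

$$\ell(h)=hX(\Omega_\dagger)-\tfrac12\bar\kappa h^2+o(1)$$

for bounded $h$. It also gives $\ell(h)\le(A+1)|h|-\kappa_0h^2/4$ on the whole range of $h$, and this range exhausts $\mathbb R$. Dominated convergence, followed by $A\to\infty$, yields

$$\mathbb E_{\mathcal M}[h]-\frac{X(\Omega_\dagger)}{\bar\kappa}\to0,\qquad \operatorname{Var}_{\mathcal M}[h]-\frac1{\bar\kappa}\to0\tag{3.11}$$

in probability, uniformly over the true parameters.

**Sample averages.** Put $h_0=2(\Xi+2)/\kappa_0$. For large $n$ and every data set, eq. (3.10) gives $\operatorname{sgn}(h)\,\ell'(h)\le-1$ for $|h|\ge h_0$. On either tail, the excess $|h|-h_0$ is therefore stochastically smaller than a unit exponential variable. Hence $\mathbb E_{\mathcal M}|h|\le h_0+1$.

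The fourth-moment bound on $\Xi$ now upgrades the first limit in eq. (3.11) to convergence in mean square. Finally, $\langle X(\Omega_\dagger)\rangle=0$, and Lemma 3(a) gives $\langle X(\Omega_\dagger)^2\rangle=\|Q_{\Omega_\dagger}\|^2+O(\varepsilon)$. Thus

$$\langle\mathbb E_{\mathcal M}[h]\rangle=o(1),\qquad \big\langle\mathbb E_{\mathcal M}[h]^2\big\rangle=\frac{\|Q_{\Omega_\dagger}\|^2}{\bar\kappa^2}+o(1).$$

Together with eqs. (3.9) and (3.11), these give all three claims. ∎

## 4 Counting skies in galaxy clustering

EFT predictions are polynomial in the nuisance parameters, and this bounds the relation degree.

**Proposition 4.** *Suppose that $m$ is polynomial of degree at most $D$ in $\psi\in\mathbb R^q$, and that the single-sky Fisher matrix of $(\Omega,\psi)$ is invertible somewhere. Then $k\le D^q$. Equality occurs for all $D,q\ge1$.*

*Proof.* Choose a regular $\Omega$ and $q+1$ components of $m$ whose Jacobian in $(\Omega,\psi)$ is non-zero at some $\psi$. By Perron's theorem [20], any $q+1$ polynomials of degree at most $D$ in $q$ variables satisfy a non-zero polynomial relation of degree at most $D^q$.

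Take such a relation $f$ of least degree. Then $\nabla f\circ m\not\equiv0$, since otherwise a partial derivative of $f$ would be a non-zero relation of lower degree. Choose $\psi$ where both this gradient and the Jacobian are non-zero. There $\nabla f\cdot\partial_\psi m=0$, which forces $\nabla f\cdot\partial_\Omega m\ne0$. So $f$ is not a relation for all $\Omega$, and $k\le\deg f$.

For equality, take

$$m=\big(\psi_1,\ \psi_2-\psi_1^D,\ \dots,\ \psi_q-\psi_{q-1}^D,\ \Omega+\psi_q^D\big).$$

At fixed $\Omega$, its image is a graph $x_{q+1}=\Omega+G(x_1,\dots,x_q)$ with $\deg G=D^q$. Every relation is a multiple of this equation. ∎

The following examples use the fixed-covariance Gaussian likelihood (2.1).

**Enough band powers: $k=1$.** Let $\Pi$ project orthogonally to all templates multiplying non-constant monomials in $\psi$. At one loop, these are the templates of the $b_i$ and $b_ib_j$. If $\Pi\,\partial_\Omega m\not\equiv0$ at some regular $\Omega$, then $k=1$ and the linear part of $r$ is $\Pi\,\partial_\Omega m$. Where $\mathcal J>0$, the local minimax error stays of order $1/n$ for any number of skies.

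If all nuisance parameters are linear, then $r$ is affine in $\psi$, and $\mathcal J=\min_\Psi|\Pi\,\partial_\Omega m|^2$. This is the worst-case marginal Fisher information, so even the constant survives the splitting.

**Monopole and quadrupole: $k=2$.** With $\Omega=f\sigma_8>0$ and $\psi=b_1\sigma_8>0$, the Kaiser amplitudes [21] are

$$m=\big(\psi^2+\tfrac23\psi\Omega+\tfrac15\Omega^2,\ \ \tfrac43\psi\Omega+\tfrac47\Omega^2\big).$$

At fixed $\Omega$ they trace a parabola. The Jacobian has modulus $\frac83\psi^2+\frac{16}7\psi\Omega+\frac8{35}\Omega^2>0$, so the response never vanishes and $\mathcal J>0$. The threshold is $S\sim n^2$. Adding the hexadecapole $\frac8{35}\Omega^2$ lowers $k$ to one and removes the threshold.

**Power spectrum and bispectrum: $k=3$.** Let $\Omega=A>0$ be the fluctuation amplitude and $\psi=b_1\ge b_{\min}>0$. Retain the real-space power spectrum amplitude and the amplitude of the shift term of the tree-level bispectrum,

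$$m=(b_1^2A,\ b_1^3A^2).$$

The relations are the multiples of the irreducible cubic $f=x_2^2-Ax_1^3$, for which $\nabla f\cdot\partial_Am=x_1^3$. Let $\sigma_P^2$ be the variance of the first observable at unit volume. After whitening, $\|f\|^2=6A^2\sigma_P^6$, so

$$\mathcal J=\frac{(b_{\min}^2A)^6}{6A^2\sigma_P^6}.$$

For $n\ll S\ll n^{3/2}$, the local minimax relative error is therefore

$$\frac{\sigma_A}{A}\simeq\frac{\sqrt6\,S}{\mathrm{SNR}_P^3},\qquad \mathrm{SNR}_P=\frac{\sqrt n\,b_{\min}^2A}{\sigma_P}.$$

The noise of the bispectrum does not enter at leading order.

## 5 Conclusions and discussions

- For one parameter of interest and $2\le k<\infty$, no estimator is uniformly consistent once $S\gtrsim n^{k/(k-1)}$. Where $\mathcal J>0$, this threshold is locally sharp, and $\mathcal J$ gives the exact constant for faint skies.
- Volume measures remain effective after the Laplace expansion has failed. Under the assumptions of Theorem 2, one log-measure weight per sky suffices. It comes from the finite system (3.4) and does not use the mode.
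- Theorem 2 is local, and its window depends on $\eta$ and $\delta$. It does not cover $S\asymp n$, where we attain the optimal rate only with the estimator of sec. 3.3. Whether a product measure can do so there, and what the exact constant is for several parameters of interest, are left open.
- All statements concern the Gaussian likelihood (2.1). Band powers in very small patches of a real survey are neither Gaussian nor independent, which imposes further limits.

## A Several parameters and wide ranges

The threshold alone has a global description, obtained by adapting the moment argument of refs. [11, 13, 14]. Let $U\subset\mathbb R^{d'}$ be compact with at least two points, let $\Psi$ be compact, and let $m$ be continuous. Define $\mathcal R$ with squared Euclidean loss.

Let $\bar k$ be the least integer such that, for every pair $\Omega\ne\Omega'$ in $U$, some polynomial of degree at most $\bar k$ is positive on $m(\Omega,\Psi)$ and negative on $m(\Omega',\Psi)$.

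**Proposition 5.** *If $\bar k<\infty$, then $\mathcal R\to0$ if and only if $n\to\infty$ and $n^{\bar k}/S^{\bar k-1}\to\infty$.*

*Proof.* Let $B_j(\Omega)$ be the convex hull of the vectors $(m(\Omega,\psi)^\alpha)_{|\alpha|\le j}$ for $\psi\in\Psi$. By convex separation, a separating polynomial of degree at most $j$ exists exactly when $B_j(\Omega)$ and $B_j(\Omega')$ are disjoint.

For $j=\bar k$, compactness gives a positive distance between these sets, uniformly over $|\Omega-\Omega'|\ge\delta$. By eq. (3.6), the vector of sky averages of ${:}x^\alpha{:}$ has its mean in $B_{\bar k}(\Omega_\dagger)$ and variance $O(1/n+S^{\bar k-1}/n^{\bar k})$. Under the stated conditions, choosing the $\Omega$ whose set is nearest to this vector is uniformly consistent.

Conversely, $B_{\bar k-1}(\Omega)$ and $B_{\bar k-1}(\Omega')$ meet for some $\Omega\neq\Omega'$. There are then two nuisance distributions whose signal moments agree below degree $\bar k$. For $\lambda\le1$, eq. (2.2) shows that the corresponding densities satisfy $|p-p'|\le C\varepsilon^{\bar k}e^{C|z|}$ and $p\ge ce^{-C|z|}$.

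The $\chi^2$ divergence per sky is thus $O(\lambda^{\bar k})$, and the Kullback–Leibler divergence of the full data is $O(S\lambda^{\bar k})$. For any $\lambda$, fixing the nuisance parameters gives a divergence $O(n)$, and $n\le S\lambda^{\bar k}$ when $\lambda\ge1$. If either stated condition fails, two distinct values of $\Omega$ therefore have bounded divergence along a subsequence. Le Cam's two-point bound then keeps $\mathcal R$ away from zero along it. ∎
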